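\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tz}{\tilde{\mathbf{z}}}
\newcommand{\ts}{\tilde{\mathbf{s}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\iu}{\mathrm{i}}

\title{\LARGE \bf A Short Proof of Linear Convergence for Distributed
Optimistic Gradient Tracking, with a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
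\maketitle

\begin{abstract}
This paper revisits the linear convergence theorem of Huang, Xu, Chen and
Johansson for distributed optimistic gradient tracking (DOGT) on strongly
convex-strongly concave problems. The theorem is false as printed: its
Lyapunov function $\varPsi_k$ can exceed $\varPsi_0$, and nonsymmetric weights
can make DOGT diverge. For symmetric weights, we give a short proof that
$\varPsi_k\leqslant 2(1-\gamma\mu)^k\varPsi_0$, where $\gamma$ is the stepsize
and $\mu$ the strong convexity constant. The bound keeps the original Lyapunov
function and the whole original stepsize range, and improves the rate. The
proof combines the usual energy identity of the optimistic method with one
scalar recursion and one telescoping sum. After a local adjustment of the
weights, the iteration and communication complexities claimed for DOGT and its
accelerated variant follow on every connected undirected network.
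\end{abstract}

\section{Introduction}

Minimax problems whose data are spread over many devices arise in robust
learning, adversarial training and multi-agent control. We consider $n$ nodes
that cooperate to solve
\begin{equation}\label{Prob}
\min_{x\in\mathbb{R}^p}\ \max_{y\in\mathbb{R}^d}\
f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),
\end{equation}
where $f_i$ is known only to node $i$ and is smooth and strongly
convex-strongly concave, with condition number $\kappa$. On a single machine,
the optimistic gradient method \cite{popov} reaches accuracy $\epsilon$ in
$\mathcal{O}(\kappa\log\epsilon^{-1})$ iterations \cite{mokhtari}.

Over networks, Beznosikov et al.\ \cite{beznosikov} established lower bounds
and nearly matched them with an extragradient method. Kovalev et al.\
\cite{kovalev} gave optimal algorithms for strongly monotone variational
inequalities. Malitsky and Tam \cite{malitsky} combined reflected gradients
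with PG-EXTRA, and Nguyen-Trung et al.\ \cite{nguyen} built accelerated methods
on that framework.

Gradient tracking (GT) \cite{xu2015,nedic} is another way to handle
heterogeneous objectives. Mukherjee and Chakraborty \cite{mukherjee} combined
it with extragradient steps and obtained a complexity of order $\kappa^{4/3}$.
The work closest to ours is that of Huang et al.\ \cite{huang}, who proposed
DOGT and its accelerated variant ADOGT and stated a rate linear in $\kappa$.
Their proof, the only one we know of, couples four recursions and ends with
four sign conditions on the resulting coefficients. However, their Lemma~4
uses inequalities from convex minimization, such as
$f(z)-f(z^*)\geqslant\frac{\mu}{2}\|z-z^*\|^2$, which fail at a saddle point.

We show that \cite[Theorem~1]{huang} is false in its literal form, and we prove
it with two amendments: the weight matrix is symmetric, and the bound has a
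prefactor $2$. Counterexamples show that neither amendment can simply be
dropped. Nothing else is weakened, and the rate improves. Two observations
shorten the argument. First, the three network errors in the Lyapunov function
form a Euclidean norm that obeys a single recursion. Second, the consensus
error is an exact difference, so its interaction with the optimality gap
telescopes. The second observation draws on the known primal-dual
interpretation of GT \cite{nedic,xu2019,alghunaim}, in which accumulated
consensus errors act as a multiplier. The shifted optimality gap and its energy
identity are standard for optimistic methods and also appear in \cite{huang}.
No lemma of \cite{huang} is assumed.

\textbf{Paper organization.} Section~\ref{Sec_prob} recalls the setting and the
algorithms. Section~\ref{Sec_conv} proves the convergence results,
Section~\ref{Sec_ex} gives the counterexamples, and Section~\ref{Sec_concl}
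concludes. The appendix proves two supporting lemmas.

\textbf{Notations.} Let $\one$ be the all-ones vector, $\bI$ the identity,
$\bJ=\one\one^\top/n$, and $\|\cdot\|_2$ the spectral norm. For matrices with
rows $u_i,v_i$, $i\in[n]$, we use the \emph{normalized} inner product
$\langle\bu,\bv\rangle=\frac1n\sum_i\langle u_i,v_i\rangle$ and its norm
$\|\cdot\|$. We write $\bar u=\one^\top\bu/n$ and $\tilde{\bu}=\bu-\one\bar u$,
so that
$\langle\bu,\bv\rangle=\langle\bar u,\bar v\rangle+\langle\bu,\tilde{\bv}\rangle$.

\section{Problem Formulation and Algorithms}\label{Sec_prob}

\subsection{Distributed Minimax Optimization Problem}

Node $i$ holds a copy $z_i=[x_i,y_i]$ of the decision variables and exchanges
messages with its neighbors in an undirected graph. The copies form the rows of
$\bz\in\mathbb{R}^{n\times(p+d)}$. The assumptions of \cite{huang} are as
follows.

\begin{Ass}[Convexity and concavity]\label{Ass_conv}
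Every $f_i$ is differentiable, $\mu$-strongly convex in $x$ and $\mu$-strongly
concave in $y$, with $\mu>0$.
\end{Ass}

\begin{Ass}[Smoothness]\label{Ass_smooth}
The maps $\nabla_xf_i$ and $\nabla_yf_i$ are each $L$-Lipschitz in $(x,y)$.
\end{Ass}

\begin{Ass}[Graph connectivity]\label{Ass_graph}
The weight matrix satisfies $W\one=\one$, $\one^\top W=\one^\top$ and
$\rho_W:=\|W-\bJ\|_2^2<1$.
\end{Ass}

Set $\kappa=L/\mu\geqslant1$, and translate the variables so that the unique
saddle point of \eqref{Prob} is $z^*=0$. Let $\nabla F(\bz)$ have rows
$[\nabla_xf_i(z_i),-\nabla_yf_i(z_i)]$. Then $\one^\top\nabla F(0)=0$, and
$\nabla F$ is $\sqrt2L$-Lipschitz. It is also $\mu$-strongly monotone, as one
sees by adding the first-order inequalities of Assumption~\ref{Ass_conv} in $x$
and in $y$ at two points.

\subsection{The Algorithms}

We absorb the stepsize $\gamma>0$ into the gradients:
\begin{gather*}
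G(\bz):=\gamma\left(\nabla F(\bz)-\nabla F(0)\right),\\
\bg_k:=G(\bz_k),\qquad \bd_k:=\bg_k-\bg_{k-1}.
\end{gather*}
Note that $\nabla F(0)$ cancels in $\bd_k$. With $\bs_k$ denoting $\gamma$
times the tracking variable, DOGT \cite[Eq.~(6)]{huang} reads
\begin{equation}\label{Eq_DOGT}
\begin{aligned}
\bz_{k+1}&=W(\bz_k-\bs_k-\bd_k),\\
\bs_{k+1}&=W(\bs_k+\bd_{k+1}),
\end{aligned}
\end{equation}
where $\bz_{-1}=\bz_0$ is arbitrary and $\bs_0=\gamma\nabla F(\bz_0)$.
Averaging over the nodes gives
\begin{equation}\label{Eq_avg}
\bar s_k=\bar g_k,\qquad \bar z_{k+1}=\bar z_k-\bar g_k-\bar d_k.
\end{equation}
ADOGT replaces $W$ in \eqref{Eq_DOGT} by the matrix $M_T$ of $T$ accelerated
gossip steps \cite{liu}:
\begin{equation}\label{Eq_M}
M_{t+1}=(1+\eta)WM_t-\eta M_{t-1},\quad M_{-1}=M_0=\bI,
\end{equation}
where $\eta=(1-\sqrt{1-\rho_W})/(1+\sqrt{1-\rho_W})$.

\section{Convergence Analysis}\label{Sec_conv}

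Throughout, we abbreviate
\[
a:=\gamma L,\quad h:=\sqrt2\,a,\quad \sigma:=\sqrt{\rho_W},\quad
\theta:=1-\rho_W.
\]
We use only two properties of the objectives: $G$ is $h$-Lipschitz, and
$\langle G(\bz),\bz\rangle\geqslant\gamma\mu\|\bz\|^2$.

\subsection{Linear Convergence}

The Lyapunov function of \cite{huang}, with the coefficients $c_1,c_2$ chosen
in Eq.~(19) there, is
\[
\varPsi_k:=\|\varXi_k\|^2+a\,e_k^2,
\]
where $\varXi_k:=\bar z_k-\bar d_k$ is the shifted optimality gap and the
network error $e_k\geqslant0$ is given by
\[
e_k^2:=\|\bz_k-\bz_{k-1}\|^2+\frac{72}{\theta}\|\tz_k\|^2
+\frac{4608}{\theta^3}\|\ts_k\|^2.
\]
Theorem~1 of \cite{huang} asserts that Assumptions
\ref{Ass_conv}--\ref{Ass_graph} and
\begin{equation}\label{Eq_step}
\gamma\leqslant\min\left\{\frac1{64L},
\frac{(1-\rho_W)^2}{144L\sqrt{\rho_W}}\right\}
\end{equation}
imply, for all $k\geqslant0$,
\begin{equation}\label{Eq_claim}
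\varPsi_k\leqslant\left(1-\min\left\{\frac{3\gamma\mu}4,
\frac{1-\rho_W}8\right\}\right)^k\varPsi_0.
\end{equation}
We prove the following corrected form, using Lemmas \ref{Lem_net} and
\ref{Lem_tel} in the appendix.

\begin{Thm}\label{Thm_main}
Suppose Assumptions \ref{Ass_conv}--\ref{Ass_graph} hold, $W=W^\top$, and
$\gamma$ satisfies \eqref{Eq_step}. Then DOGT satisfies
\[
\varPsi_k\leqslant2(1-\gamma\mu)^k\varPsi_0\qquad\text{for all }k\geqslant0.
\]
\end{Thm}

\begin{proof}
Put $w_k:=\sqrt\theta\,e_k/8$ and $\bb_k:=G(\one\bar z_k)$. Condition
\eqref{Eq_step} gives
\begin{equation}\label{Eq_a}
a\leqslant\frac1{64},\quad a\sigma\leqslant\frac{\theta^2}{144},\quad
\gamma\mu\leqslant a=a\theta+a\sigma^2\leqslant\frac\theta{44}.
\end{equation}
By \eqref{Eq_avg} we have $\varXi_k=\bar z_{k+1}+\bar g_k$, while
$\varXi_{k+1}=\bar z_{k+1}-\bar d_{k+1}$. Hence
\[
\|\varXi_{k+1}\|^2-\|\varXi_k\|^2
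=\|\bar d_{k+1}\|^2-\|\bar g_k\|^2-2\langle\bar g_{k+1},\bar z_{k+1}\rangle.
\]
At index $k+1$, monotonicity and $\|\bg-\bb\|\leqslant h\|\tz\|$ give
\[
\gamma\mu\|\bar z\|^2\leqslant\langle\bg,\bz\rangle
\leqslant\langle\bar g,\bar z\rangle+\langle\bb,\tz\rangle+h\|\tz\|^2.
\]
Since $2h\leqslant3a$ and $\|\tz_{k+1}\|\leqslant w_k$ by
Lemma~\ref{Lem_net}, we obtain
\begin{equation}\label{Eq_gap}
\begin{aligned}
\|\varXi_{k+1}\|^2\leqslant{}&\|\varXi_k\|^2-2\gamma\mu\|\bar z_{k+1}\|^2
-\|\bar g_k\|^2+3aw_k^2\\
&+\|\bd_{k+1}\|^2+2\langle\bb_{k+1},\tz_{k+1}\rangle.
\end{aligned}
\end{equation}
Each lemma absorbs one of the last two terms. Lemma~\ref{Lem_net} gives
\begin{equation}\label{Eq_net}
ae_{k+1}^2+\|\bd_{k+1}\|^2\leqslant ae_k^2-9aw_k^2+\tfrac15\|\bar g_k\|^2,
\end{equation}
and Lemma~\ref{Lem_tel} gives numbers $C_k$ with $|C_k|\leqslant\varPsi_k/3$
and
\begin{equation}\label{Eq_tel}
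C_{k+1}+2\langle\bb_{k+1},\tz_{k+1}\rangle
\leqslant C_k+2aw_k^2+\tfrac13\|\bar g_k\|^2.
\end{equation}
Adding \eqref{Eq_gap}--\eqref{Eq_tel} and setting $\varPhi_k:=\varPsi_k+C_k$,
we get
\begin{equation}\label{Eq_desc}
\varPhi_k-\varPhi_{k+1}\geqslant
2\gamma\mu\|\bar z_{k+1}\|^2+\tfrac25\|\bar g_k\|^2+4aw_k^2.
\end{equation}
On the other hand,
$\|\varXi_k\|^2\leqslant\frac32\|\bar z_{k+1}\|^2+3\|\bar g_k\|^2$ and
\eqref{Eq_a} yield
\begin{equation}\label{Eq_upper}
\gamma\mu\varPsi_k\leqslant\tfrac32\gamma\mu\|\bar z_{k+1}\|^2
+\tfrac3{64}\|\bar g_k\|^2+\tfrac32aw_k^2.
\end{equation}
Thus
$\varPhi_k-\varPhi_{k+1}\geqslant\frac43\gamma\mu\varPsi_k
\geqslant\gamma\mu\varPhi_k$, and
\[
\tfrac23\varPsi_k\leqslant\varPhi_k\leqslant(1-\gamma\mu)^k\varPhi_0
\leqslant\tfrac43(1-\gamma\mu)^k\varPsi_0,
\]
which proves the theorem.
\end{proof}

\begin{Rem}\label{Rem_complexity}
Since $1-\gamma\mu\leqslant(1-\frac34\gamma\mu)\exp(-\gamma\mu/4)$,
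Theorem~\ref{Thm_main} gives \eqref{Eq_claim} verbatim for all
$k\geqslant3/(\gamma\mu)$. Moreover,
$\|\bz_k-\one z^*\|^2\leqslant2\|\varXi_k\|^2+e_k^2\leqslant\varPsi_k/a$. With
the largest stepsize in \eqref{Eq_step}, DOGT therefore reaches accuracy
$\epsilon$ in
\[
\mathcal{O}\left(\kappa\left(1+\frac{\sqrt{\rho_W}}{(1-\rho_W)^2}\right)
\log\epsilon^{-1}\right)
\]
iterations, which recovers the complexity stated in \cite{huang}.
\end{Rem}

\begin{Rem}[Nonsymmetric weights]
On an undirected graph, the nodes can always use $(W+W^\top)/2$, which does not
increase $\rho_W$. If a nonsymmetric $W$ is kept, the proof still works for a
smaller stepsize. Let $\nu=\|Q-Q^\top\|_2$ with $Q$ from \eqref{Eq_NQ}, and
assume $12\kappa a^3\nu^2\leqslant1$ in addition to \eqref{Eq_step}. Symmetry
is used only to discard the last term of \eqref{Eq_C_diff}. With
$t=\|\bar g_k\|+\|\bd_k\|$, that term is at most
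\begin{align*}
h^2\nu t\|\bar z_{k+1}\|
&\leqslant\tfrac12\gamma\mu\|\bar z_{k+1}\|^2+2\kappa a^3\nu^2t^2\\
&\leqslant\tfrac12\gamma\mu\|\bar z_{k+1}\|^2+\tfrac13\|\bar g_k\|^2+aw_k^2,
\end{align*}
by \eqref{Eq_small}. After subtracting this, the right side of \eqref{Eq_desc}
still dominates that of \eqref{Eq_upper}. Hence
$\varPsi_k\leqslant2(1-\frac34\gamma\mu)^k\varPsi_0$.
\end{Rem}

\subsection{Optimal Convergence Rate}

The proof above does not need the entries of $W$ to be nonnegative, so it also
applies to $M_T$.

\begin{Thm}\label{Thm_acc}
Suppose Assumptions \ref{Ass_conv}--\ref{Ass_graph} hold and $W$ is symmetric
positive semidefinite. Let $T=\lceil\ln2/\sqrt{1-\sqrt{\rho_W}}\,\rceil$, and
let $\gamma$ be the right side of \eqref{Eq_step} with $\|M_T-\bJ\|_2^2$ in
place of $\rho_W$. Then ADOGT reaches accuracy $\epsilon$ in
$\mathcal{O}(\kappa\log\epsilon^{-1})$ iterations and
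\[
\mathcal{O}\left(\frac{\kappa}{\sqrt{1-\sqrt{\rho_W}}}\log\epsilon^{-1}\right)
\]
communication rounds.
\end{Thm}

\begin{proof}
The matrix $M_T$ is symmetric and $M_T\one=\one$. It suffices to show
$\|M_T-\bJ\|_2\leqslant0.9$, because then $\gamma\geqslant1/(3600L)$ and
Theorem~\ref{Thm_main} applies. If $\sigma=0$, then $M_T=\bJ$. Otherwise, write
$\sqrt\eta=\mathrm{e}^{-\beta}$. Then
$\sigma=1/\cosh\beta\geqslant1-\beta^2/2$, so $\beta T\geqslant\sqrt2\ln2$.

Each eigenvalue of $W$ on $\one^\perp$ has the form $\sigma\cos\phi$ with
$\phi\in[0,\pi/2]$. Since $(1+\eta)\sigma=2\mathrm{e}^{-\beta}$, induction on
\eqref{Eq_M} shows that the corresponding eigenvalue of $M_T$ is
\[
m=\mathrm{e}^{-\beta T}\left(U_T-\mathrm{e}^{-\beta}U_{T-1}\right),
\]
where $U_t=\sin((t+1)\phi)/\sin\phi$ is the Chebyshev polynomial of the second
kind at $\cos\phi$. We have $|U_{T-1}|\leqslant T$ and
\[
|U_T-U_{T-1}|=\frac{|\cos((T+\frac12)\phi)|}{\cos(\phi/2)}\leqslant\sqrt2.
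\]
Hence $|m|\leqslant(\sqrt2+\beta T)\mathrm{e}^{-\beta T}$. This bound decreases
in $\beta T$ and is below $0.9$ at $\sqrt2\ln2$.
\end{proof}

\begin{Rem}
Any $W$ satisfying Assumption~\ref{Ass_graph} can be replaced by the positive
semidefinite matrix $(2\bI+W+W^\top)/4$, which at most halves $1-\sigma$. The
complexities in \cite[Theorem~2]{huang} are thus attained on every network
considered there. That theorem does not assume semidefiniteness, but its choice
of $T$ needs some such condition for $M_T$ to contract: an eigenvalue $-\sigma$
gives $|m|\geqslant(T+1)\mathrm{e}^{-\beta T}$, which is unbounded as
$\sigma\to1$.
\end{Rem}

\section{Counterexamples}\label{Sec_ex}

This section justifies the two amendments. Both examples satisfy Assumptions
\ref{Ass_conv}--\ref{Ass_graph} with $L=2$, $\rho_W=1/4$ and $z^*=0$. They
exist for every $\gamma>0$, in particular for those satisfying
\eqref{Eq_step}.

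\begin{Prop}[The prefactor cannot be $1$]
For every $\gamma>0$, there is an instance with symmetric $W$ such that
$\varPsi_2>\varPsi_0$, whatever nonnegative coefficients are used in $e_k^2$.
\end{Prop}

\begin{proof}
Take two nodes labeled $\pm$, $W=(\bI+\bJ)/2$, $x\in\mathbb{R}$,
$y=(y_1,y_2)$, a small $\varepsilon>0$, and
\[
f_\pm=\varepsilon xy_1\pm(x-1)y_2+\tfrac{\varepsilon^2}2(x^2-\|y\|^2).
\]
Start both nodes at $(1,1,0)$. Their gradients agree there, so
$\tz_0=\ts_0=\tz_1=0$ and $\varPsi_0=2$. We now compute up to
$\mathcal{O}(\varepsilon^2)$. The rows of $\nabla F$ are
$(\varepsilon y_1\pm y_2,\,-\varepsilon x,\,\mp(x-1))$, and the first step moves
both nodes by $-\gamma\varepsilon(1,-1,0)$. Thus $\bd_1$ has rows
$\pm(0,0,\gamma^2\varepsilon)$, and \eqref{Eq_DOGT} gives $\ts_1=\frac12\bd_1$
and $\tz_2=-\frac34\bd_1$. It follows that
\[
\bar g_1=\gamma\varepsilon(1,-1,0),\qquad
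\bar g_2=\bar g_1-\tfrac34\gamma^3\varepsilon(1,0,0).
\]
Since $\varXi_2=(1,1,0)-\bar g_1-\bar g_2$, we get
\[
\varPsi_2\geqslant\|\varXi_2\|^2
=2+\tfrac32\gamma^3\varepsilon+\mathcal{O}(\varepsilon^2)>2
\]
for small $\varepsilon$.
\end{proof}

The second example uses modal transfer functions, a tool applied to GT for
minimization in \cite{tian}.

\begin{Prop}[Symmetry cannot be dropped]
For every $\gamma>0$, there is an instance on the triangle graph, with positive
doubly stochastic weights, on which the DOGT iterates are unbounded.
\end{Prop}

\begin{proof}
Index the nodes by $j\in\mathbb{Z}/3$ and let $W=(\bJ+\Pi)/2$, where
$(\Pi v)_j=v_{j+1}$. Put $\omega=\mathrm{e}^{2\pi\iu/3}$, $x^\circ=(1,0)^\top$,
$y^\circ=(0,1)^\top$, and
\begin{gather*}
S_j=\begin{bmatrix}\operatorname{Re}\omega^j&\operatorname{Im}\omega^j\\
\operatorname{Im}\omega^j&-\operatorname{Re}\omega^j\end{bmatrix},\\
f_j=\varepsilon x^\top y+(x-x^\circ)^\top S_j(y-y^\circ)
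+\tfrac\mu2(\|x\|^2-\|y\|^2).
\end{gather*}
The small parameter $\xi:=\mu-\iu\varepsilon$ is chosen below. Identify $(x,y)$
with $z=x+\iu y\in\mathbb{C}^2$. The $j$th row of $\nabla F$ is then
$\xi z-\iu S_j(z-z^\circ)$, where $z^\circ=(1,\iu)^\top$.

Start all nodes at $z^\circ$. We have $S_j^2=\bI$ and
$S_jz^\circ=\omega^j(1,-\iu)^\top$, so $W$ multiplies $(S_jz^\circ)_j$ by
$\lambda:=\omega/2$. The iterates therefore have the form
\[
z_{j,k}=(1+A_k)z^\circ+B_kS_jz^\circ,\qquad A_0=B_0=0.
\]
For the series $A=\sum_kA_kt^k$ and $B=\sum_kB_kt^k$, the two components of
\eqref{Eq_DOGT} give
\begin{gather*}
(1-t)A=-\frac{\gamma\xi t}{1-t}-\gamma t(2-t)(\xi A-\iu B),\\
B=-\gamma H(\xi B-\iu A),\quad
H:=\frac{\lambda t(1-t)(1+\lambda-\lambda t)}{(1-\lambda t)^2}.
\end{gather*}
Eliminating $B$ yields $\chi A=-\gamma\xi t/(1-t)$, where
\[
\chi(t,\xi):=1-t+t(2-t)\left(\gamma\xi+\frac{\gamma^2H}{1+\gamma\xi H}\right).
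\]
At $(t,\xi)=(1,0)$, the function $\chi$ is analytic and vanishes, with
$\partial_\xi\chi=\gamma$ and $\partial_t\chi=-P$, where
$P:=1+\gamma^2/(\lambda+\lambda^{-1}-2)$ is not real. By the implicit function
theorem, $\chi(\cdot,\xi)$ has a zero
\[
t_\xi=1+\gamma\xi/P+\mathcal{O}(|\xi|^2).
\]
As $P$ is not real, there is a ray on which $\mu=\operatorname{Re}\xi>0$ and
$\operatorname{Re}(\xi/P)<0$. For small $\xi$ on this ray, $0<|t_\xi|<1$. If
the iterates were bounded, both series would converge at $t_\xi$, giving the
contradiction $0=\gamma\xi t_\xi/(1-t_\xi)$.
\end{proof}

\section{Conclusion}\label{Sec_concl}

We have proved linear convergence of DOGT with symmetric weights, on the whole
stepsize range of \cite{huang}, by adding three inequalities. This recovers the
complexities claimed there for DOGT and ADOGT, and two examples explain why the
printed theorem must be amended. We have not determined the largest admissible
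stepsize for nonsymmetric weights.

\appendix
\section{Supporting Lemmas}

Both lemmas assume Assumptions \ref{Ass_conv}--\ref{Ass_graph} and
\eqref{Eq_step}, hence \eqref{Eq_a}. Recall that $w_k=\sqrt\theta\,e_k/8$ and
$\bb_k=G(\one\bar z_k)$. With $V:=W-\bJ$, we have $\|V\|_2=\sigma$,
$\|W\|_2=1$, and
\begin{equation}\label{Eq_tilde}
\tz_{k+1}=V(\tz_k-\ts_k-\bd_k),\quad \ts_{k+1}=V(\ts_k+\bd_{k+1}).
\end{equation}

\begin{Lem}[Network error]\label{Lem_net}
For all $k\geqslant0$, inequality \eqref{Eq_net} holds, and
\begin{equation}\label{Eq_small}
\begin{gathered}
\|\tz_{k+1}\|\leqslant\|\tz_k\|+\tfrac2\theta\|\ts_k\|+\|\bd_k\|\leqslant w_k,\\
\|\bd_k\|^2\leqslant3aw_k^2.
\end{gathered}
\end{equation}
\end{Lem}

\begin{proof}
Let $\alpha=\sqrt{72/\theta}$. Then $e_k$ is the Euclidean norm of
\[
(\delta_k,X_k,Y_k):=\left(\|\bz_k-\bz_{k-1}\|,\ \alpha\|\tz_k\|,\
\tfrac{8\alpha}\theta\|\ts_k\|\right).
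\]
We have $\|\bd_k\|\leqslant h\delta_k$ and, by \eqref{Eq_a},
$h^2\leqslant a\theta/22\leqslant\theta/1152$. Now \eqref{Eq_small} follows
from \eqref{Eq_tilde} and the Cauchy--Schwarz inequality, since
$\frac1{72}+\frac1{1152}+\frac1{1152}=\frac1{64}$.

By \eqref{Eq_a} again, $\sigma\alpha h\leqslant\theta^{3/2}/12$, so
\eqref{Eq_tilde} gives
\begin{align*}
X_{k+1}&\leqslant\sigma X_k+\tfrac\theta8Y_k+\tfrac\theta{12}\delta_k
\leqslant\sigma X_k+\tfrac\theta6e_k,\\
Y_{k+1}&\leqslant\sigma Y_k+\tfrac23\sqrt\theta\,\delta_{k+1}.
\end{align*}
The triangle inequality in $\mathbb{R}^2$ and $\sigma\leqslant1-\theta/2$ yield
\[
\sqrt{X_{k+1}^2+Y_{k+1}^2}\leqslant\Big(1-\frac\theta3\Big)e_k
+\frac\theta3\cdot\frac{2\delta_{k+1}}{\sqrt\theta}.
\]
Squaring, using convexity, and adding $\delta_{k+1}^2$, we get
\[
e_{k+1}^2\leqslant e_k^2-\tfrac{64}3w_k^2+\tfrac73\delta_{k+1}^2.
\]
Finally,
\[
\bz_{k+1}-\bz_k=(W-\bI)\tz_k-W(\ts_k+\bd_k)-\one\bar g_k,
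\]
so $\delta_{k+1}^2\leqslant(2w_k+\|\bar g_k\|)^2
\leqslant5(w_k^2+\|\bar g_k\|^2)$. Since
$\|\bd_{k+1}\|^2\leqslant\frac a{32}\delta_{k+1}^2$ and
$5(\frac73+\frac1{32})<12$,
\[
ae_{k+1}^2+\|\bd_{k+1}\|^2\leqslant ae_k^2-\tfrac{28}3aw_k^2
+12a\|\bar g_k\|^2.
\]
This implies \eqref{Eq_net}, because $12a<1/5$.
\end{proof}

To telescope the consensus error, define
\begin{equation}\label{Eq_NQ}
N:=\sum_{j\geqslant1}V^j,\qquad Q:=\sum_{j\geqslant1}jV^j.
\end{equation}
Both matrices annihilate $\one$, and
\begin{gather*}
N(\bI-W)=V,\qquad Q(\bI-W)=N,\\
\|N\|_2\leqslant\frac\sigma{1-\sigma}\leqslant\frac{2\sigma}\theta,\qquad
\|Q\|_2\leqslant\frac\sigma{(1-\sigma)^2}\leqslant\frac{4\sigma}{\theta^2}.
\end{gather*}

\begin{Lem}[Telescoping term]\label{Lem_tel}
For $k\geqslant0$, let
\begin{align*}
\bu_k&:=N(\bz_k-\bd_k)+Q(\bg_k-\bs_k),\\
C_k&:=\langle\bb_k,2\bu_k-Q\bb_k\rangle.
\end{align*}
Then $|C_k|\leqslant\varPsi_k/3$. If $W=W^\top$, then \eqref{Eq_tel} holds.
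\end{Lem}

\begin{proof}
The update of $\bs_k$ in \eqref{Eq_DOGT} gives
\[
Q(\bs_{k+1}-\bs_k-\bd_{k+1})=-N(\bs_k+\bd_{k+1}).
\]
Together with the update of $\bz_k$, this shows that
\begin{align*}
\bu_k-\bu_{k+1}&=N(\bz_k-\bs_k-\bd_k-\bz_{k+1})\\
&=N(\bI-W)(\bz_k-\bs_k-\bd_k)=\tz_{k+1}.
\end{align*}
Put $\bv_k=\bu_k-Q\bb_k$ and $\Delta_k=\bb_{k+1}-\bb_k$. Then
$C_k=\langle\bb_k,2\bv_k+Q\bb_k\rangle$, and expanding $C_{k+1}$ gives
\begin{equation}\label{Eq_C_diff}
\begin{aligned}
&C_{k+1}-C_k+2\langle\bb_{k+1},\tz_{k+1}\rangle\\
&=\langle\Delta_k,2\bv_k-Q\Delta_k\rangle
+\langle\Delta_k,(Q-Q^\top)\bb_{k+1}\rangle.
\end{aligned}
\end{equation}
The last term vanishes if $W=W^\top$.

One estimate now proves both claims. We have
\[
\bv_k=N(\tz_k-\bd_k)-Q\ts_k+Q(\bg_k-\bb_k),
\]
so \eqref{Eq_small} and $\|\bg_k-\bb_k\|\leqslant h\|\tz_k\|$ give
\[
\|\bv_k\|\leqslant\Big(\frac{2\sigma}\theta+\frac{4\sigma h}{\theta^2}\Big)w_k
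\leqslant\frac{3\sigma}\theta w_k.
\]
By \eqref{Eq_a}, $8h^2\|\bv_k\|^2\leqslant aw_k^2$ and
$h^2\|Q\|_2\leqslant1/1152$. Hence, whenever $\|\bc\|\leqslant ht$ with
$t=r+\|\bd_k\|$ and $r\geqslant0$,
\begin{align*}
|\langle\bc,2\bv_k\pm Q\bc\rangle|
&\leqslant8h^2\|\bv_k\|^2+\left(\tfrac18+h^2\|Q\|_2\right)t^2\\
&\leqslant aw_k^2+\tfrac16t^2\leqslant2aw_k^2+\tfrac13r^2,
\end{align*}
where the last step uses \eqref{Eq_small}. Since $\bar z_k=\varXi_k+\bar d_k$,
we may take $\bc=\bb_k$ and $r=\|\varXi_k\|$, which gives
$|C_k|\leqslant\varPsi_k/3$. By \eqref{Eq_avg}, we may also take $\bc=\Delta_k$
and $r=\|\bar g_k\|$, which gives \eqref{Eq_tel}.
\end{proof}

\end{document}
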